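# A Short Coupling Proof for Credal Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem on credal two-sample tests, due to Chau, Schrab, Gretton, Sejdinovic and Muandet. These tests estimate mixture weights on one part of the data and compute a kernel two-sample statistic on points redrawn from the other. The theorem bounds the effect of estimating the weights, identifies the null limit, and shows that the statistic diverges under the alternative. Its original proof differentiates the statistic with respect to the weights. We instead count the redrawn points that change when the weights change. The argument uses no derivatives, removes the smoothness assumption, and covers weights on the boundary of the simplex. One further convexity argument extends it to the test of whether two credal sets intersect.

## 1 Introduction

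Evidence about a population often comes from several sources whose relative importance is unknown. An analyst who holds readings from three monitoring stations, for example, may regard every mixture of their distributions as a candidate description of the region. These mixtures form a *credal set* (Walley, 1991). To test whether a new distribution belongs to such a set, Chau et al. (2025) fit mixture weights on $n_e$ observations per source. They then redraw $n_t$ held-out observations according to those weights and run a kernel two-sample test. Their main theorem says that estimating the weights perturbs the scaled statistic by order $\sqrt{n_t/n_e}$, so the classical null limit survives when $n_t/n_e\to0$.

Why should this be the rate? The weights are accurate to order $1/\sqrt{n_e}$. If the fitted and the true weights are fed the same random numbers, the two redrawn samples therefore differ in order $n_t/\sqrt{n_e}$ positions. Each such position moves the square root of the scaled statistic by order $1/\sqrt{n_t}$. The product of these two quantities is $\sqrt{n_t/n_e}$.

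**Our contributions.** We turn this count into a complete proof of all three assertions of the theorem, including the classical null limit (Appendices A.1–A.4). The smoothness assumption on the statistic is no longer needed. We also treat the companion plausibility test without the linear independence and Schur complement assumptions used for it previously.

Section 2 fixes notation, and Section 3 presents the coupling and the results. Section 4 credits earlier work, Section 5 examines the conditions of the theorems through examples, and Section 6 concludes. Proofs are collected in Appendix A, and Appendix B covers the unbiased statistic.

## 2 Preliminaries

We observe independent i.i.d. samples of size $n$ from each of the distributions $P_X^{(1)},\dots,P_X^{(\ell)}$ and $P_Y^{(1)},\dots,P_Y^{(r)}$ on a topological space $\mathcal X$. We call these $d=\ell+r$ distributions the *sources*. Write $\Delta_\ell$ for the probability simplex in $\mathbb R^\ell$, and $\theta=(\lambda,\eta)$ for a point of $K=\Delta_\ell\times\Delta_r$.

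### 2.1 Credal Sets and Credal Hypotheses

The two credal sets are
$$
\mathcal C_X=\Big\{\sum_j\lambda_jP_X^{(j)}:\lambda\in\Delta_\ell\Big\},\qquad
\mathcal C_Y=\Big\{\sum_j\eta_jP_Y^{(j)}:\eta\in\Delta_r\Big\}.
$$
We consider two testing problems. The first is the case $\ell=1$ of the second, with $P_X=P_X^{(1)}$.

| Specification | Plausibility |
|---|---|
| $H_{0,\in}: P_X\in\mathcal C_Y$ | $H_{0,\cap}:\mathcal C_X\cap\mathcal C_Y\neq\emptyset$ |
| $H_{A,\in}: P_X\notin\mathcal C_Y$ | $H_{A,\cap}:\mathcal C_X\cap\mathcal C_Y=\emptyset$ |

### 2.2 Kernel Embeddings and the Classical Null Limit

Let $k$ be a bounded positive definite kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. We rescale $k$ so that $\|\phi(x)\|\le1$. The embedding of a distribution $P$ is the Bochner integral $\mu_P=\int\phi\,dP$. All observed feature vectors thus lie almost surely in a separable closed subspace of $\mathcal H$, in which we work. The maximum mean discrepancy (MMD) between $P$ and $P'$ is $\|\mu_P-\mu_{P'}\|$, and $k$ is *characteristic* if this vanishes only when $P=P'$.

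If $\bar W_m$ is the average of $m$ bounded i.i.d. vectors $W_i$ in $\mathcal H$, expanding the square gives
$$
m\,\mathbb E\|\bar W_m-\mathbb EW_1\|^2=\mathbb E\|W_1-\mathbb EW_1\|^2\le\mathbb E\|W_1\|^2. \tag{1}
$$
We also need the following classical limit. Throughout, $Z_1,Z_2,\dots$ are independent standard normal variables.

**Proposition 1.** *Suppose that $\mathbb EW_1=0$, and let $\zeta_j$ be the eigenvalues of the covariance operator of $W_1$. Then $\sum_j\zeta_j=\mathbb E\|W_1\|^2$ and $m\|\bar W_m\|^2\xrightarrow{D}\sum_j\zeta_jZ_j^2$.*

## 3 Coupled Credal Tests

### 3.1 Ingredients of the Analysis

**Sample splitting.** Each sample is split at random into $n_e$ estimation points and $n_t=n-n_e$ test points. Limits are taken as $n\to\infty$, with $n_e,n_t\to\infty$.

**Epistemic alignment.** Define
$$
D(\theta)=\sum_j\lambda_j\mu_{P_X^{(j)}}-\sum_j\eta_j\mu_{P_Y^{(j)}},\qquad
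\Theta=\{\theta\in K:D(\theta)=0\}.
$$
Let $\hat D$ be the same linear map with each embedding replaced by the average of $\phi$ over the corresponding estimation points. The fitted weight $\theta^e=(\lambda^e,\eta^e)$ is any measurably chosen minimiser of $\|\hat D\|^2$ over $K$. We write $\mathcal E$ for the estimation data together with any independent randomness used to break ties.

**Redrawing with common random numbers.** The algorithm of Chau et al. produces each redrawn point by choosing a source according to the weights and then taking one of its unused test points at random. We run this algorithm for all weights at once.

Shuffle the test points of each source uniformly, and call the resulting lists $(X_i^{(j)})_{i\le n_t}$ and $(Y_i^{(j)})_{i\le n_t}$. Take independent uniform variables $U_i,V_i$ on $(0,1)$. With $J(u,w)=\min\{j:u\le w_1+\dots+w_j\}$, put
$$
\tilde X_i(\lambda)=X_i^{(J(U_i,\lambda))},\qquad \tilde Y_i(\eta)=Y_i^{(J(V_i,\eta))}. \tag{2}
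$$
Given the data and the chosen sources, the points taken from one source occupy distinct fixed positions of a uniformly shuffled list. They are therefore a uniform sample without replacement, so (2) implements the original algorithm exactly.

**The statistic.** The scaled squared MMD between the redrawn samples is
$$
T(\theta)=\Big\|\frac1{\sqrt{n_t}}\sum_{i=1}^{n_t}\xi_i(\theta)\Big\|^2,\qquad
\xi_i(\theta)=\phi(\tilde X_i(\lambda))-\phi(\tilde Y_i(\eta)).
$$
This is the quantity $n_t\mathcal L_{n_t}(\lambda,\eta)$ in the proofs of Chau et al. For fixed $\theta$, the vectors $\xi_i(\theta)$ are i.i.d., with mean $D(\theta)$ and norm at most $2$. The random functions $\xi_i(\cdot)$ are jointly independent of $\mathcal E$. After conditioning on $\mathcal E$, we may therefore treat weights computed from $\mathcal E$ as fixed.

We keep only the first two assumptions of Chau et al.

**Assumption 1.** The distributions $P_Y^{(1)},\dots,P_Y^{(r)}$ are linearly independent.

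**Assumption 2.** $k$ is a bounded, continuous, positive definite kernel that is characteristic.

Under Assumption 2, each null hypothesis is equivalent to $\Theta\ne\emptyset$. The analysis rests on one bound for each stage of the test, both valid at every sample size.

**Proposition 2.** *If $\Theta\neq\emptyset$, then $\mathbb E\|D(\theta^e)\|\le 2d/\sqrt{n_e}$.*

**Proposition 3.** *For all $\theta,\theta'\in K$,*
$$
\mathbb P\big(\xi_i(\theta)\ne\xi_i(\theta')\big)\le d\,\|\theta-\theta'\|_1,\qquad
\mathbb E\big|\sqrt{T(\theta)}-\sqrt{T(\theta')}\big|\le4d\sqrt{n_t}\,\|\theta-\theta'\|_1 .
$$

### 3.2 The Specification Hypothesis

Take $\ell=1$, so that $\theta=(1,\eta)$. Under $H_{0,\in}$, let $\eta_0$ satisfy $P_X=\sum_j\eta_{0,j}P_Y^{(j)}$. The following is the main theorem of Chau et al. (2025, Section 3.2), with the smoothness assumption removed.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

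*(i) Under $H_{0,\in}$,*
$$
|T(1,\eta^e)-T(1,\eta_0)|=O_{\mathbb P}\Big(\sqrt{n_t/n_e}+n_t/n_e\Big).
$$
*This is $O_{\mathbb P}(\sqrt{n_t/n_e})$ whenever $n_t/n_e$ is bounded, in particular for every fixed split ratio and whenever $n_t/n_e\to0$.*

*(ii) Under $H_{0,\in}$, if $n_t/n_e\to0$, then*
$$
T(1,\eta^e)\xrightarrow{D}\sum_j\zeta_jZ_j^2 .
$$
*Here the $\zeta_j$ are the eigenvalues of the covariance operator of $\phi(X)-\phi(X')$ for independent $X,X'\sim P_X$, and $\sum_j\zeta_j<\infty$.*

*(iii) Under $H_{A,\in}$, there is $\gamma>0$ such that*
$$
\mathbb P\big(T(1,\eta^e)\le n_t\gamma^2/4\big)\le e^{-n_t\gamma^2/32}.
$$
*Hence $T(1,\eta^e)\to\infty$ in probability, and almost surely if $n_t/\log n\to\infty$.*

**Relation to the original statement.** We read the original $O(\cdot)$ as a bound in probability, like the embedding rates from which it is derived. Parts (ii) and (iii) do not depend on how redraws for different weights are related, but part (i) does. Chau et al. leave this relation unspecified. They assume instead, in their Assumption 3, that $T$ is continuous in the weights for large $n_t$ and has a well-behaved gradient.

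Their statement also follows under that literal hypothesis, whatever the coupling and the split. Given the data, there are only finitely many possible redrawn samples, so $T$ takes finitely many values. If $T$ is continuous on the connected set $K$, it is constant, and the difference in (i) is zero. Theorem 4(i) supplies the stated rate for the actual, discontinuous statistic.

### 3.3 The Plausibility Hypothesis

For general $\ell$, the compact convex set $\Theta$ may contain many points. Under $H_{0,\cap}$, we take the oracle weight $\theta_0$ to be the Euclidean projection of $\theta^e$ onto $\Theta$. For fixed $\theta\in\Theta$, Proposition 1 gives $T(\theta)\xrightarrow{D}Q_\theta=\sum_j\zeta_{j,\theta}Z_j^2$. Let $F_\theta$ be the distribution function of $Q_\theta$.

**Theorem 5.** *Suppose that Assumption 2 holds.*

*(i) Under $H_{0,\cap}$, $|T(\theta^e)-T(\theta_0)|=O_{\mathbb P}(\sqrt{n_t/n_e}+n_t/n_e)$.*

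*(ii) Under $H_{0,\cap}$, if $n_t/n_e\to0$ and $\mathcal C_X\cap\mathcal C_Y$ contains no point mass, then*
$$
\sup_{x\in\mathbb R}\big|\mathbb P(T(\theta^e)\le x\mid\mathcal E)-F_{\theta_0}(x)\big|\to0\quad\text{in probability}.
$$

*(iii) Under $H_{A,\cap}$, the conclusions of Theorem 4(iii) hold for $T(\theta^e)$.*

The corresponding result of Chau et al. (2025, Section 3.4) assumes that a Schur complement of the Gram matrix of the embeddings is positive definite. The quadratic form of that complement is $\lambda\mapsto\min_{\eta\in\mathbb R^r}\|D(\lambda,\eta)\|^2$. Under $H_{0,\cap}$ this form vanishes at some $\lambda\in\Delta_\ell$, so the assumption cannot hold under the null. Theorem 5 does without it. Part (ii) differs from the original assertion by conditioning on $\mathcal E$ and excluding point masses, and Section 5 shows that both changes are needed.

## 4 Related Work

The tests, the theorem, and the plan of comparing with an oracle statistic are due to Chau et al. (2025), whose proof is the only earlier one we know. It first establishes uniform convergence of two empirical objectives, positivity of a Gram matrix, and convergence of gradients. It then obtains a rate for the weights by Taylor expansion, and transfers that rate to the statistic through the mean value theorem and the assumed gradient conditions. Propositions 2 and 3, together with the equivalence of norms in finite dimensions, replace this whole chain. They also avoid setting the gradient to zero at $\eta^e$, which need not be valid for a minimiser over a simplex.

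Our tools are all familiar, and only their application here is new. Proposition 2 is the usual minimum distance argument (Wolfowitz, 1957), used for the MMD by Briol et al. (2019, Theorem 1) and Chérief-Abdellatif and Alquier (2022). Common random numbers are standard in simulation (Glasserman and Yao, 1992). The closest precedent for our count is Chung and Romano (2013), who study permutation tests by coupling a mixture sample to a pooled sample so that most points agree. The small effect of one observation on the unsquared MMD appears in Gretton et al. (2012) and underlies the robust tests of Schrab and Kim (2025). For Proposition 1 we use the textbook truncation argument (compare Serfling, 1980, Chapter 5). Proposition 6 in the appendix is a special case of the error bound of Hoffman (1952), proved by a standard vertex argument.

## 5 Examples

**Setup.** Let $\mathcal X=\{0,1\}$ and $k(x,y)=\mathbf 1\{x=y\}$. Then $T=2n_t(\bar X-\bar Y)^2$, where $\bar X$ and $\bar Y$ are the means of the redrawn samples.

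**The split ratio.** Let $P_X$ be a fair coin, and let $\mathcal C_Y$ be generated by $\delta_1$ and $\delta_0$. Then $\eta^e=(\hat p,1-\hat p)$, where $\hat p$ is the mean of the estimation sample from $P_X$. At this weight,
$$
\bar X-\bar Y=(\bar X-\tfrac12)-(\bar Y-\hat p)-(\hat p-\tfrac12).
$$
After multiplication by $2\sqrt{n_t}$, $2\sqrt{n_t}$ and $2\sqrt{n_e}$ respectively, the three terms converge to independent standard normals. This follows from the central limit theorem, applied conditionally on $\mathcal E$ for the first two. Hence
$$
\frac{T(1,\eta^e)}{1+n_t/(2n_e)}\xrightarrow{D}Z_1^2,\qquad\text{while}\qquad T(1,\eta_0)\xrightarrow{D}Z_1^2 .
$$
So Theorem 4(ii) needs $n_t/n_e\to0$, and the term $n_t/n_e$ in Theorem 4(i) cannot be dropped when that ratio is unbounded.

**Conditioning.** Let both credal sets be generated by the Bernoulli laws with means $1/4$ and $1/2$. Every $Q_\theta$ is then a multiple of $Z_1^2$. With probability tending to one, the two empirical intervals of means overlap, and every point of the overlap gives a minimiser. Suppose that the optimiser chooses between the two ends by a coin toss. The unconditional limit is then an equal mixture of the laws of $\frac34Z_1^2$ and $Z_1^2$. Its second moment exceeds three times its squared mean, so it is not the law of any $Q_\theta$.

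**Point masses.** Let both credal sets be generated by $\delta_1$ and $\delta_0$. Then $\lambda^e=\eta^e=(1/n_t,1-1/n_t)$ is a minimiser. For this choice $\mathbb P(T(\theta^e)=0)\ge(1-1/n_t)^{2n_t}\to e^{-2}$, whereas $F_{\theta_0}(0)=0$.

## 6 Discussion

Although the redrawn statistic jumps as the weights vary, its square root is Lipschitz in mean, and this is all the regularity that the theorem requires. The argument treats interior and boundary weights alike. This matters for the equality test of Chau et al., which is assembled from specification tests whose true weights are vertices of the simplex.

**Future work.** Like the original theorems, our results describe the statistic for fixed sources. It would be useful to derive from the same coupling a finite-sample bound on the level of the permutation test, ideally one that remains stable when the sources are nearly dependent.

## References

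- F.-X. Briol, A. Barp, A. B. Duncan and M. Girolami (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
- S. L. Chau, A. Schrab, A. Gretton, D. Sejdinovic and K. Muandet (2025). Credal two-sample tests of epistemic uncertainty. *AISTATS*, PMLR 258:127–135. arXiv:2410.12921.
- B.-E. Chérief-Abdellatif and P. Alquier (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli* 28:181–213.
- E. Chung and J. P. Romano (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics* 41:484–507.
- P. Glasserman and D. D. Yao (1992). Some guidelines and guarantees for common random numbers. *Management Science* 38:884–908.
- A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf and A. Smola (2012). A kernel two-sample test. *Journal of Machine Learning Research* 13:723–773.
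- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.
- A. J. Hoffman (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49:263–265.
- A. Schrab and I. Kim (2025). Robust kernel hypothesis testing under data corruption. *AISTATS*. arXiv:2405.19912.
- R. J. Serfling (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.
- P. Walley (1991). *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall.
- J. Wolfowitz (1957). The minimum distance method. *Annals of Mathematical Statistics* 28:75–88.

## Appendix A: Proofs

### A.1 Proof for Proposition 1

The covariance operator is positive with finite trace $\mathbb E\|W_1\|^2$, so it has an orthonormal eigenbasis $(e_j)$. By Parseval's identity, $m\|\bar W_m\|^2=\sum_j\langle\sqrt m\,\bar W_m,e_j\rangle^2$. By the multivariate central limit theorem, the sum of the first $q$ terms converges in distribution to $\sum_{j\le q}\zeta_jZ_j^2$. The remaining terms have total mean $\sum_{j>q}\zeta_j$ for every $m$. Thus, for every bounded $1$-Lipschitz function $g$,
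$$
\limsup_m\Big|\mathbb Eg\big(m\|\bar W_m\|^2\big)-\mathbb Eg\Big(\sum_j\zeta_jZ_j^2\Big)\Big|\le2\sum_{j>q}\zeta_j .
$$
Let $q\to\infty$. ∎

### A.2 Proof for Proposition 2

Let $\varepsilon$ be the sum, over the $d$ sources, of the distance between the empirical and the true embedding. By (1), $\mathbb E\varepsilon\le d/\sqrt{n_e}$. All weights lie in $[0,1]$, so $\|\hat D(\theta)-D(\theta)\|\le\varepsilon$ on $K$. For any $\theta\in\Theta$, minimality of $\theta^e$ gives
$$
\|D(\theta^e)\|\le\|\hat D(\theta^e)\|+\varepsilon\le\|\hat D(\theta)\|+\varepsilon\le2\varepsilon .
$$
Take expectations. ∎

### A.3 Proof for Proposition 3

The labels $J(U_i,\lambda)$ and $J(U_i,\lambda')$ can differ only if, for some $j$, the variable $U_i$ lies between the $j$th partial sums of $\lambda$ and $\lambda'$. Each of these $\ell$ intervals has length at most $\|\theta-\theta'\|_1$. The same holds for the $r$ intervals associated with $V_i$, so a union bound gives the first inequality.

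By the triangle inequality and $\|\xi_i\|\le2$,
$$
\big|\sqrt{T(\theta)}-\sqrt{T(\theta')}\big|
\le\frac1{\sqrt{n_t}}\sum_i\|\xi_i(\theta)-\xi_i(\theta')\|
\le\frac4{\sqrt{n_t}}\,\#\{i:\xi_i(\theta)\ne\xi_i(\theta')\}.
$$
Taking expectations gives the second. ∎

### A.4 Proof for Theorem 4

**Comparison with the oracle.** Write $\theta^e=(1,\eta^e)$ and $\theta_0=(1,\eta_0)$. By Assumptions 1 and 2, distinct weights in $\Delta_r$ give distinct embeddings. Every nonzero $v\in\mathbb R^r$ with $\sum_jv_j=0$ is a multiple of a difference of two such weights. Hence $v\mapsto\|\sum_jv_j\mu_{P_Y^{(j)}}\|$ is a norm on this finite-dimensional subspace. By equivalence of norms, there is a constant $c$, depending only on the kernel and the sources, such that
$$
\|\theta^e-\theta_0\|_1\le c\,\|D(\theta^e)\|. \tag{3}
$$
Put $R=|\sqrt{T(\theta^e)}-\sqrt{T(\theta_0)}|$. Apply Proposition 3 conditionally on $\mathcal E$, and then use (3) and Proposition 2:
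$$
\mathbb ER\le4d\sqrt{n_t}\;\mathbb E\|\theta^e-\theta_0\|_1\le8cd^2\sqrt{n_t/n_e}.
$$
Since $D(\theta_0)=0$, (1) gives $\mathbb ET(\theta_0)\le4$. Markov's inequality now yields
$$
|T(\theta^e)-T(\theta_0)|\le2R\sqrt{T(\theta_0)}+R^2=O_{\mathbb P}\Big(\sqrt{n_t/n_e}+n_t/n_e\Big).
$$

**The null limit.** The vectors $\xi_i(\theta_0)$ are i.i.d. copies of $\phi(X)-\phi(X')$, so $T(\theta_0)\xrightarrow{D}\sum_j\zeta_jZ_j^2$ by Proposition 1. If $n_t/n_e\to0$, part (i) and Slutsky's theorem give the same limit for $T(\theta^e)$.

**Divergence under the alternative.** The continuous function $\|D\|$ has no zero on the compact set $K$, so $\gamma=\min_K\|D\|>0$. Condition on $\mathcal E$ and let $u=D(\theta^e)/\|D(\theta^e)\|$. The variables $\langle\xi_i(\theta^e),u\rangle$ are i.i.d. in $[-2,2]$, with mean at least $\gamma$. If $T(\theta^e)\le n_t\gamma^2/4$, their average is at most $\gamma/2$.

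By the inequality of Hoeffding (1963), an average of $m$ independent variables in $[-2,2]$ falls at least $s$ below its mean with probability at most $e^{-ms^2/8}$. Taking $m=n_t$ and $s=\gamma/2$ proves the bound. If $n_t/\log n\to\infty$, the bound is summable in $n$, and the Borel–Cantelli lemma gives almost sure divergence. ∎

### A.5 Proofs for Theorem 5

We first need a replacement for (3).

**Proposition 6.** *If $\Theta\ne\emptyset$, there is a constant $c$ such that $\operatorname{dist}(\theta,\Theta)\le c\|D(\theta)\|$ for all $\theta\in K$.*

*Proof.* We may assume that $D$ does not vanish identically on $K$. Let $e_1,\dots,e_q$ be an orthonormal basis of the span of $D(K)$, and put $f(\theta)=\max_j|\langle D(\theta),e_j\rangle|$. Then $f\le\|D\|$, and the zero set of $f$ in $K$ is $\Theta$.

Cover $K$ by the finitely many polytopes on which one of the linear forms $\pm\langle D(\cdot),e_j\rangle$ is the largest. Choose $c$ so that $\operatorname{dist}(\cdot,\Theta)\le cf$ at all of their vertices. This is possible because there are finitely many vertices, and both sides vanish wherever $f$ does. On each polytope $f$ is linear, so $\operatorname{dist}(\cdot,\Theta)-cf$ is convex. It is nonpositive at the vertices, and hence throughout. ∎

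**Comparison with the oracle, and divergence.** Proposition 6 gives (3), with constant $c\sqrt d$, for the projection $\theta_0$. Since $\theta_0$ is determined by $\mathcal E$, the rest of the proof of Theorem 4(i) applies, with (1) used conditionally on $\mathcal E$. The proof of Theorem 4(iii) used neither $\ell=1$ nor Assumption 1.

**The null approximation.** Each $F_\theta$ is continuous. Indeed, let $P\in\mathcal C_X\cap\mathcal C_Y$ be the common mixture at $\theta\in\Theta$. If all $\zeta_{j,\theta}$ vanished, then $\phi(x)=\mu_P$ for $P$-almost every $x$. Since $k$ is characteristic, $P$ would be a point mass. Hence $Q_\theta$ has an independent summand with a density.

For $\theta,\theta'\in\Theta$, the differences $\xi_i(\theta)-\xi_i(\theta')$ are centred. The triangle inequality, (1) and Proposition 3 therefore give, for every $n_t$,
$$
\mathbb E\big|\sqrt{T(\theta)}-\sqrt{T(\theta')}\big|^2\le\mathbb E\|\xi_1(\theta)-\xi_1(\theta')\|^2\le16d\,\|\theta-\theta'\|_1. \tag{4}
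$$
Letting $n_t\to\infty$ shows that $|\mathbb Eg(\sqrt{Q_\theta})-\mathbb Eg(\sqrt{Q_{\theta'}})|\le4\sqrt{d\|\theta-\theta'\|_1}$ for every bounded $1$-Lipschitz $g$. So the law of $Q_\theta$ is weakly continuous in $\theta\in\Theta$.

Set $a_n=(n_en_t)^{-1/4}$ and
$$
b_n=\sup\big\{|\mathbb P(T(\theta)\le x)-F_{\theta'}(x)|:\ x\in\mathbb R,\ \theta\in K,\ \theta'\in\Theta,\ \|\theta-\theta'\|_1\le a_n\big\}.
$$
We claim that $b_n\to0$. Otherwise, along a subsequence there are admissible pairs $(\theta_n,\theta_n')$ whose two distribution functions stay a fixed distance apart in the supremum norm. By compactness we may assume that $\theta_n'\to\theta^*\in\Theta$. Since $\sqrt{n_t}\,a_n\to0$, Proposition 3 and (4) give $\mathbb E|\sqrt{T(\theta_n)}-\sqrt{T(\theta^*)}|\to0$. Thus $T(\theta_n)$ and $Q_{\theta_n'}$ both converge in distribution to $Q_{\theta^*}$. By Pólya's theorem, weak convergence to a continuous distribution function is uniform, and we have a contradiction.

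Finally, (3), Proposition 2 and Markov's inequality give
$$
\mathbb P\big(\|\theta^e-\theta_0\|_1>a_n\big)=O\big((n_t/n_e)^{1/4}\big)\to0 .
$$
Outside this event, the supremum in Theorem 5(ii) is at most $b_n$. ∎

## Appendix B: The Unbiased Statistic

Chau et al. introduce the squared MMD through its unbiased estimator, although their proofs and their stated limit concern $T$. Theorem 4 transfers to that estimator as well. Its scaled version is
$$
T^u(\theta)=\frac1{n_t-1}\sum_{i\ne j}\langle\xi_i(\theta),\xi_j(\theta)\rangle=\frac{n_t}{n_t-1}\big(T(\theta)-S(\theta)\big),\qquad
S(\theta)=\frac1{n_t}\sum_i\|\xi_i(\theta)\|^2\in[0,4].
$$
Under the null, (3) and Propositions 2 and 3 give
$$
\mathbb E|S(\theta^e)-S(\theta_0)|\le4d\,\mathbb E\|\theta^e-\theta_0\|_1=O(1/\sqrt{n_e}),
$$
so part (i) holds for $T^u$. By the law of large numbers, $S(\theta_0)\to\sum_j\zeta_j$ in probability, so part (ii) holds with the centred limit $\sum_j\zeta_j(Z_j^2-1)$. Since $S$ is bounded, $T^u(\theta^e)$ diverges under the alternative in the same senses as $T(\theta^e)$.
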